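# A Short Proof of the Stopping-Time Bound for Latent Bandits in Fixed-Confidence Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Mwai, Carlsson and Johansson (2023) introduced the LLPT Explorer for finding the best treatment in a latent bandit. Their main theorem bounds its expected stopping time, as δ → 0, by a constant α times $\log(1/\delta)/C^*$. We give a short, self-contained proof with α = 1 and a remainder of order $\sqrt{\log(1/\delta)}$. A single random variable absorbs all of the reward noise, and the rest is deterministic counting. The original proof relies on a separation condition of Chernoff that is missing from the printed statement. We use the same condition, and show that the statement is false if it is dropped: on an instance with four states, the expected stopping time is infinite. Without the condition, we prove that the sharp limit holds in probability, and that it holds in expectation after a small change to the algorithm.

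## 1 Introduction

When patients fall into a few subtypes with known treatment responses, choosing a therapy is a sequential test between the subtypes. Each observation costs the patient one trial treatment, so the expected length of the test matters.

Mwai et al. (2023) model this task as pure exploration in a latent bandit. Their Latent LP-based Track and Stop (LLPT) Explorer solves a linear program (LP) for each state, and tracks the solution for the state that is currently most probable. Their main theorem, Proposition 2 of that paper, says that for true state $s$, context $x$ and some $\alpha>0$,

$$\lim_{\delta\to0}\frac{\mathbb E[\tau\mid s,x]}{\log(1/\delta)}\le\frac{\alpha}{C^*(s,x)}.$$

The original proof imports a consistency lemma (Chernoff, 1959), an asymptotic tracking lemma (Garivier and Kaufmann, 2016) and a continuity theorem for linear programs. It then splits the log-likelihood ratio into four terms and estimates the tails of auxiliary random times.

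We instead bound $\tau$ on every sample path by an affine function of one random variable, and take expectations once. The only outside result we use is Ville's maximal inequality.

**Main contributions.** **1)** We prove the theorem with α = 1, including existence of the limit and a rate of convergence, under the separation condition that the original proof inherits from Chernoff (Sections 3–5). **2)** We show that the printed statement, which omits this condition, is false for every α (Section 6.1). **3)** We prove two versions that need no such condition (Section 6.2).

## 2 Problem formulation

There are $K$ arms and $M\ge2$ latent states. Fix a context $x$, with $p(u\mid x)>0$ for every state $u$, and a true state $s$. All probabilities and expectations are conditional on $(s,x)$. In state $u$, arm $a$ gives independent $\mathcal N(\mu_{a,x,u},\sigma^2)$ rewards, and the model is known. As in the original theorem, each state has a unique optimal arm and no two states share it.

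Write

$$d_a(v,u)=\frac{(\mu_{a,x,v}-\mu_{a,x,u})^2}{2\sigma^2},\qquad D=\max_{a,v,u}d_a(v,u),\qquad \ell=\log(1/\delta).$$

The best information rate in state $v$ is

$$C^*(v,x)=\max_w\,\min_{u\ne v}\,\sum_a w_a\,d_a(v,u),\tag{1}$$

where $w$ ranges over probability vectors on the arms. It is positive because different states have different mean vectors. We abbreviate $C^*=C^*(s,x)$. Constants in $O(\cdot)$ may depend on the instance, but not on δ.

### 2.1 Evidence and stopping

Let $H_t$ be the history after $t\ge0$ rounds, and let $N_a(t)$ count the plays of arm $a$ in these rounds. The *leader* $\hat s_t$ is a state maximizing the posterior $p(\cdot\mid H_t)$. Since the optimal arms are distinct, the stopping rule of Mwai et al. (2023) is

$$\tau=\inf\{t\ge 0:\ p(\hat s_t\mid H_t)\ge1-\delta\}.\tag{2}$$

For the analysis, we let sampling continue after $\tau$. The evidence and the information against state $u$ are

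$$L_t(u)=\log\frac{p(s\mid H_t)}{p(u\mid H_t)},\qquad I_t(u)=\sum_aN_a(t)\,d_a(s,u).$$

## 3 Lower bound on stopping time

Our first lemma says that evidence follows information at all times, up to one random offset. It is the only probabilistic estimate in the main proof.

**Lemma 1.** *For any sampling rule and any $\varepsilon\in(0,1/2]$, there is a random variable $Y\ge0$ with $\mathbb E[Y]\le\max_u|L_0(u)|+2M/\varepsilon$ such that*

$$(1-\varepsilon)I_t(u)-Y\ \le\ L_t(u)\ \le\ (1+\varepsilon)I_t(u)+Y\qquad\text{for all }t\text{ and }u.\tag{3}$$

**Proof summary.** Apply Ville's inequality to the Gaussian exponential martingales of $L_t-I_t$. See Appendix A.1.

**Proposition 1.** *For any sampling rule, the stopping time (2) satisfies $\mathbb E[\tau]\ge\ell/C^*-O(\sqrt\ell)$ as δ → 0.*

**Proof summary.** A correct stop needs evidence of about $\ell$ against every alternative. By (1), some alternative has received information at most $C^*\tau$. See Appendix A.1.

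We need Proposition 1 only to show that the limit in the main theorem exists. The upper bound does not use it.

## 4 Algorithm

### 4.1 Sampling rule

For each state $v$, the LLPT Explorer takes any minimizer γ of

$$\min_{\gamma\ge0}\sum_a\gamma_a\quad\text{subject to}\quad\sum_a\gamma_a\,d_a(v,u)+\frac{\rho(x;v,u)}{\mathbf{kl}(\delta\|1-\delta)}\ge1\quad\text{for all }u\ne v,\tag{4}$$

and sets $w(v)=\gamma/\sum_a\gamma_a$. Here $\rho(x;v,u)=\log[p(x\mid v)/p(x\mid u)]$, and $\mathbf{kl}$ is the Bernoulli KL-divergence. The algorithm then plays

$$A_{t+1}\in\arg\max_a\ \{t\,w_a(\hat s_t)-N_a(t)\}.\tag{5}$$

Without the ρ-term, rescaling shows that (4) has value $1/C^*(v,x)$. With it, put $r=\max_{v,u}|\rho(x;v,u)|/\mathbf{kl}(\delta\|1-\delta)=O(1/\ell)$, and take δ small enough that $r<1$. A minimizer of the ρ-free program, multiplied by $1+r$, is feasible in (4). Hence $\sum_a\gamma_a\le(1+r)/C^*(v,x)$, while the constraints give $\sum_a\gamma_ad_a(v,u)\ge1-r$. Dividing,

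$$\sum_aw_a(v)\,d_a(v,u)\ge\kappa\,C^*(v,x)\quad\text{for }u\ne v,\qquad\kappa=\frac{1-r}{1+r}=1-O(1/\ell).\tag{6}$$

The appendix of Mwai et al. (2023) uses the ρ-free weights, which satisfy (6) with κ = 1. Our results cover both versions.

### 4.2 Tracking

The next lemma is a deterministic statement about sequences of arms.

**Lemma 2.** *Let $w$ be a probability vector and $t_0\ge0$. Suppose that $A_{i+1}$ maximizes $i\,w_a-N_a(i)$ for every integer $i$ with $t_0<i<t$. Then, for every $u$,*

$$I_t(u)\ge t\sum_aw_a\,d_a(s,u)-DK(t_0+1).\tag{7}$$

**Proof summary.** No arm exceeds its quota $tw_a$ by more than $t_0+1$, and this limits the total shortfall. See Appendix A.2.

## 5 Upper bound on the expected stopping time

The original proof invokes Lemma 1 of Chernoff (1959), who assumes that every experiment distinguishes every pair of states. We need this condition only at the true state:

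$$d_{\min}:=\min_a\,\min_{u\ne s}\,d_a(s,u)>0.\tag{S}$$

**Proposition 2 (main theorem).** *Under (S), with ties broken arbitrarily, the LLPT Explorer satisfies*

$$\mathbb E[\tau\mid s,x]=\frac{\log(1/\delta)}{C^*(s,x)}+O\Big(\sqrt{\log(1/\delta)}\Big)\qquad\text{as }\delta\to0.$$

*In particular, $\mathbb E[\tau\mid s,x]/\log(1/\delta)\to1/C^*(s,x)$.*

**Proof summary.** We use the left inequality in (3) twice. A wrong leader has $L_t\le0$, which is impossible after time $2Y/d_{\min}$, so Lemma 2 applies from then on. Until the algorithm stops, some alternative has $L_t\le\ell+\log M$, and this bounds $\tau$ by an affine function of $Y$. See Appendix A.2.

**Remark 1.** Condition (S) serves only to bound the time $T_0$ from which the leader is always $s$. Inequality (11) below holds with $t_0=T_0$ on any instance. So Proposition 2 holds whenever $\mathbb E[T_0]$ stays bounded as δ → 0. This covers every instance satisfying the exponential tail bound on $T_0$ that the original proof imports.

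## 6 The role of separation

### 6.1 A counterexample

Take $\sigma=100$, a context independent of the state, and the following model. The four optimal means, shown in bold, belong to different arms.

| State | Prior | Arm 1 | Arm 2 | Arm 3 | Arm 4 |
|---|---|---|---|---|---|
| $s$ | 0.4 | 0 | 0 | −98 | **1** |
| $s'$ | 0.1 | **3** | 0 | −98 | 1 |
| $v$ | 0.4 | 0 | 0 | **2** | 1 |
| $v'$ | 0.1 | 0 | **3** | 2 | 1 |

This instance meets all the printed hypotheses of the original theorem, but violates (S).

**Proposition 3.** *On this instance, the LLPT Explorer has $\mathbb E[\tau\mid s,x]=\infty$ for every $\delta\in(0,1/4]$ and every way of breaking ties.*

**Proof summary.** Only arm 3 distinguishes $s$ from $v$. When the lead passes between them, rule (5) must fill a large deficit on arm 1 or 2 before it returns to arm 3. Each such change multiplies the elapsed time by at least 500, and costs a factor of at most 60 in probability. See Appendix A.3.

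### 6.2 Guarantees without separation

The failure arises because all leaders share the same counts. To separate them, let $n_v(t)$ count the times $i<t$ with $\hat s_i=v$, and let $N_{a,v}(t)$ count those among them with $A_{i+1}=a$. The *per-state rule* is

$$A_{t+1}\in\arg\max_a\ \{n_v(t)\,w_a(v)-N_{a,v}(t)\},\qquad v=\hat s_t.$$

**Proposition 4.** *The following hold as δ → 0, without (S).*

*(i) The per-state rule satisfies $\mathbb E[\tau]=\ell/C^*+O(\sqrt\ell)$.*

*(ii) The unmodified LLPT Explorer, with ties for the lead broken by a fixed order, satisfies $\tau/\ell\to1/C^*$ in probability.*

**Proof summary.** The weights of a wrong state collect information against that same state, so Lemmas 1 and 2 limit how long it can lead. See Appendix A.4.

## 7 Related work

The plan of waiting for the leader to settle and then collecting evidence at the optimal rate is due to Chernoff (1959). Both Mwai et al. (2023) and we follow it. Naghshvar and Javidi (2013) and Nitinawarat et al. (2013) relax Chernoff's condition by adding exploration to his randomized rule. Mukherjee et al. (2022) give a finite-confidence bound for that rule, up to constant factors, for bounded observations. Their Assumption 2 is our (S).

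Recent analyses of Track-and-Stop use a sequence of good events with summable failure probabilities (Poiani et al., 2025; Lin et al., 2026). The closest is that of Lin et al. (2026), who treat finitely many hypotheses with cumulative tracking and forced exploration, and obtain a remainder of order $\sqrt{\ell\log\ell}$. They estimate leader stabilization and martingale concentration separately. Here Lemma 1 does both jobs, with no union bound over time.

Our two tools are known. Lemma 1 integrates a classical line-crossing inequality (Ville, 1939; see Howard et al., 2020). The largest-deficit argument in Lemma 2 is standard for tracking (Garivier and Kaufmann, 2016; Degenne et al., 2019). The simplification lies in combining them into a pathwise bound on $\tau$.

Degenne and Koolen (2019) showed that direct tracking of an oscillating target can give suboptimal proportions. Proposition 3 exploits a related oscillation to obtain an infinite mean. The use of separate counters for each leader is borrowed from Jourdan and Degenne (2023).

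## 8 Discussion & conclusion

The optimality of the LLPT Explorer follows from one maximal inequality and one counting argument. The theorem cannot be proved exactly as printed, because of Proposition 3. It holds with the sharp constant under the hypothesis that its original proof uses. If some treatment has the same effect in two subtypes, per-state counters restore the guarantee without forced exploration. Like the original analysis, ours assumes an exact model with Gaussian rewards.

# Appendix

## A Proofs

We use **Ville's inequality**: a nonnegative martingale $(U_t)$ with $U_0=1$ satisfies $P(\exists t:U_t\ge z)\le1/z$ for every $z>0$.

### A.1 Lower bound

**Proof of Lemma 1.** Define

$$Y=\sup_{t,u}\ \big\{|L_t(u)-I_t(u)|-\varepsilon I_t(u)\big\}.$$

Then $Y\ge0$ and (3) holds. Fix $u$ and put $G_t=L_t(u)-L_0(u)-I_t(u)$. If arm $a$ returns $\mu_{a,x,s}+\sigma\xi$, then $L_t(u)$ changes by $d_a(s,u)+(\mu_{a,x,s}-\mu_{a,x,u})\xi/\sigma$. Given the past and the arm, the increment of $G_t$ is therefore $\mathcal N(0,2d_a(s,u))$.

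It follows that both processes $\exp(\pm\varepsilon G_t-\varepsilon^2I_t(u))$ are martingales starting at 1. Ville's inequality, summed over signs and states, gives

$$P\big(Y>\max_u|L_0(u)|+y\big)\le2Me^{-\varepsilon y}.$$

Integrate over $y\ge0$. ∎

**Proof of Proposition 1.** Let $\delta\le1/2$. We claim that

$$(1+\varepsilon)\,C^*\tau\ \ge\ \ell-\log2-Y.\tag{8}$$

We may assume $\tau<\infty$. At time $\tau$, the leader's posterior is at least $1/2$ and every other posterior is at most δ.

If the leader is $u\ne s$, then (3) gives $\ell-\log2\le-L_\tau(u)\le Y$. If the leader is $s$, use (1) to choose $u\ne s$ with $I_\tau(u)\le C^*\tau$. Then (3) gives $\ell-\log2\le L_\tau(u)\le(1+\varepsilon)C^*\tau+Y$.

This proves (8). Take expectations with $\varepsilon=\ell^{-1/2}$, for which $\mathbb E[Y]=O(\sqrt\ell)$. ∎

### A.2 Upper bound

**Proof of Lemma 2.** If arm $a$ is played in round $i+1\le t$, then $N_a(i)\le i\,w_a+t_0$. For $i\le t_0$, this holds because $N_a(i)\le i$. For $i>t_0$, it holds because the deficits $i\,w_b-N_b(i)$ sum to zero, so the largest is nonnegative.

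Considering the last play of each arm, if there is one, we get

$$e_a:=t\,w_a+t_0+1-N_a(t)\ge0.$$

These numbers sum to $K(t_0+1)$. Hence

$$\sum_a\big(t\,w_a-N_a(t)\big)\,d_a(s,u)\le\sum_ae_a\,d_a(s,u)\le DK(t_0+1).\qquad∎$$

**Proof of Proposition 2.** A leader $u$ has $L_t(u)\le0$. By (3) and $\varepsilon\le1/2$,

$$\hat s_t=u\quad\Longrightarrow\quad I_t(u)\le2Y.\tag{9}$$

Under (S), $I_t(u)\ge t\,d_{\min}$ for $u\ne s$. So the leader is $s$ at all times after $t_0=2Y/d_{\min}$, and Lemma 2 applies with $w=w(s)$.

Let $t<\tau$. Then $p(s\mid H_t)<1-\delta$, so some $u\ne s$ has posterior above $\delta/M$, and thus $L_t(u)\le\ell+\log M$. For this $u$, inequalities (6), (7) and (3) give

$$\kappa C^*t-DK(t_0+1)\ \le\ I_t(u)\ \le\ \frac{\ell+\log M+Y}{1-\varepsilon}.\tag{10}$$

Since this holds for every $t<\tau$,

$$\kappa C^*(\tau-1)\ \le\ \frac{\ell+\log M+Y}{1-\varepsilon}+DK(t_0+1).\tag{11}$$

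Take expectations with $\varepsilon=\ell^{-1/2}$. Both $\mathbb E[Y]$ and $\mathbb E[t_0]$ are $O(\sqrt\ell)$, and $\kappa=1-O(1/\ell)$. Therefore $\mathbb E[\tau]\le\ell/C^*+O(\sqrt\ell)$. Proposition 1 gives the reverse inequality. ∎

This completes the proof of the main theorem. The remaining proofs concern Section 6 only.

### A.3 Counterexample

**Proof of Proposition 3.** Here ρ = 0. In the program (4) for $s$, the alternatives $s'$ and $v$ require $\gamma_1\ge20000/9$ and $\gamma_3\ge2$. The constraint from $v'$ then holds automatically. The program for $v$ is the same with arm 2 in place of arm 1. So the weights are uniquely determined:

$$w(s)=(1-\theta,0,\theta,0),\qquad w(v)=(0,1-\theta,\theta,0),\qquad\theta=9/10009.$$

*The event.* Draw an independent reward sequence for each arm in advance. The posterior odds of $s'$ to $s$ depend only on the rewards of arm 1, and form a martingale along that sequence, starting at $1/4$. The same is true of the odds of $v'$ to $v$ along arm 2, because that arm has the same law under $s$ and $v$.

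Let $E$ be the event that both martingales stay below 1 forever. Ville's inequality gives $P(E)\ge1/2$. On $E$, the leader is always $s$ or $v$.

Next, $L_t(v)=W_{N_3(t)}$, where $W$ is a random walk from 0 with $\mathcal N(1/2,1)$ steps. It depends only on arm 3, so it is independent of $E$. Let

$$F_n=\{0<(-1)^jW_j<1\ \text{ for }j=1,\dots,n\}.$$

Each step must fall in a unit subinterval of $[-2,2]$, where its density is at least $e^{-25/8}/\sqrt{2\pi}>1/60$. Hence $P(E\cap F_n)\ge\frac12\,60^{-n}$.

*The delay.* Work on $E\cap F_n$. While $N_3(t)\le n$, we have $|L_t(v)|<1$. The leader's posterior is then below $e/(1+e)<3/4$, and the algorithm does not stop.

If arm 3 is played at most $n$ times in all, then $\tau=\infty$. Otherwise, for $1\le j\le n$, let $m_j$ be the last time at which $N_3=j$. Then $m_1\ge1$, $\tau>m_n$ and $A_{m_j+1}=3$.

The leader at time $m_j$ alternates between $v$ and $s$. So the arm $b_j$ to which it gives weight $1-\theta$ alternates between 2 and 1. Since (5) selects arm 3 at time $m_j$,

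$$\theta m_j-j\ge(1-\theta)m_j-N_{b_j}(m_j),$$

and so $N_{b_j}(m_j)\ge(1-2\theta)m_j$. For $j<n$, the arms $b_j$ and $b_{j+1}$ differ, which gives

$$m_{j+1}\ge N_{b_j}(m_j)+N_{b_{j+1}}(m_{j+1})\ge(1-2\theta)(m_j+m_{j+1}).$$

Thus $m_{j+1}\ge(\frac1{2\theta}-1)\,m_j\ge500\,m_j$. It follows that $\mathbb E[\tau]\ge\frac12\,60^{-n}\,500^{n-1}$ for every $n$. Let $n\to\infty$. ∎

### A.4 Guarantees without separation

**Proof of Proposition 4.** Statements (8) and (9), and the right inequality in (10), hold for every sampling rule and do not use (S). Take δ small enough that $\kappa\ge1/2$, and put $c=\frac12\min_vC^*(v,x)$. By (6) and the symmetry of $d_a$,

$$\sum_aw_a(v)\,d_a(s,u)\ge c\qquad\text{whenever }u\ne s\text{ and }v\in\{s,u\}.\tag{12}$$

*(i)* Apply Lemma 2, with $t_0=0$, to the subsequence of rounds led by $v$. The other rounds add nonnegative information, so

$$I_t(u)\ge n_v(t)\sum_aw_a(v)\,d_a(s,u)-DK.\tag{13}$$

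Take $v=u\ne s$. By (9) and (12), state $u$ can lead at time $t$ only if $n_u(t)\le(2Y+DK)/c$. Wrong states therefore lead at most $B=M\big(1+(2Y+DK)/c\big)$ times in total.

Now take $v=s$ in (13). With (6), this gives $I_t(u)\ge\kappa C^*(t-B)-DK$ for every $u\ne s$. Using this as the left inequality in (10), we obtain

$$\kappa C^*(\tau-1-B)\le\frac{\ell+\log M+Y}{1-\varepsilon}+DK.$$

Take expectations with $\varepsilon=\ell^{-1/2}$, and combine the result with Proposition 1.

*(ii)* Fix ε, and let $d_+$ be the smallest positive value of $d_a(s,u)$.

We first count changes of leader. Suppose $\hat s_{t+1}\ne\hat s_t$. Because ties follow a fixed order, the posterior odds of these two states must have changed, so $A_{t+1}$ has different means under them. One of the two, say $u$, then has $d_{A_{t+1}}(s,u)\ge d_+$. Also $I_t(u)\le2Y$, by (9) and the monotonicity of $I_t(u)$. Each state can play this role at most $1+2Y/d_+$ times. So the leader changes at most $J=M(1+2Y/d_+)$ times.

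Next consider a maximal run of a constant leader $v$, starting at time $m$, that is not an infinite run of $s$. Let $u=v$ if $v\ne s$, and otherwise let $u$ be the next leader. For every $t$ in the run, state $u$ leads at time $t$ or later. Hence (7), (12) and (9) give

$$ct-DK(m+1)\le I_t(u)\le2Y.$$

So the run is finite, and the next one starts by time $1+\big(2Y+DK(m+1)\big)/c$. Iterating at most $J$ times from $m=0$ shows that $s$ leads forever after a time $g(Y)$, where $g$ is a finite nondecreasing function that does not depend on δ.

Thus (11) holds with $t_0=g(Y)$. For fixed ε, Lemma 1 bounds $\mathbb E[Y]$ uniformly in δ. By Markov's inequality, $Y/\ell$ and $g(Y)/\ell$ tend to 0 in probability. Inequalities (8) and (11) now give

$$\frac1{(1+\varepsilon)C^*}-o_P(1)\ \le\ \frac\tau\ell\ \le\ \frac1{(1-\varepsilon)C^*}+o_P(1).$$

Since ε can be taken arbitrarily small, the claim follows. ∎
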